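# HOW MANY NON-MIXING COMMUNITIES DOES IT TAKE TO IMITATE MIXED MEMBERSHIPS?

Claude

*Autonomous unpublished manuscript*

Suppose a network on $n$ nodes follows the Degree Corrected Mixed Membership (DCMM) model with $K$ communities. A standard argument for this model is that a block model without mixed nodes would need more communities to describe the same data. We ask how many more.

When the memberships fill the simplex and the degrees are of order $d$, with $\log n\ll d\le n^{o(1)}$, there is a sharp threshold
$$L_n^*=\kappa_{K-1}\,V\,(d\log n)^{(K-1)/2}.$$
With $(1+\epsilon)L_n^*$ communities, some non-mixing model is asymptotically indistinguishable from the DCMM. With $(1-\epsilon)L_n^*$ communities, a single test separates the DCMM from every non-mixing model.

Here $V$ is the Fisher volume of the simplex, and $\kappa_{K-1}$ is a universal constant tied to sphere packing in $\mathbb R^{K-1}$. We evaluate it for $K=2,9,25$, where optimal imitations are built from the integers, $E_8$ and the Leech lattice. A recently announced planar packing certificate also gives the case $K=3$.

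## 1. Introduction

A node that sits between two communities can be modeled in two ways. We can give it a mixed membership, or we can open a new community for it. Jin, Ke and Luo [9] face this choice for the neutral books of a political book network. They face it again in college football, where four mixing communities compete with eleven conferences. They favor mixed memberships, partly because a non-mixing model spends too many communities, but they do not quantify the saving. We ask:

*How many communities must a non-mixing model have before no test can tell it from a given mixed membership model?*

If the memberships take finitely many values, one community per value is enough (seven, in the simulations of [9]). The interesting case is when they fill the simplex, as under the Dirichlet prior of [1]. Our contributions are as follows.

- **A sharp threshold.** We determine the required number up to a factor $1+o(1)$, for every $K$. The competing block model is unrestricted: its connectivity matrix may have any rank, and its $n$ degree parameters are free.
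- **Geometry.** The network enters the constant only through the Fisher volume of the simplex. The remaining factor solves a Euclidean problem that lies between lattice packing and the Cohn–Elkies bound.
- **Methods.** We construct an optimal imitation, and an optimal test that starts from the eigenvector embedding of [9].

### 1.1. The two models

Fix $K\ge2$, put $D=K-1$, and let $\Delta\subset\mathbb R^K$ be the probability simplex. Volumes, densities, cubes and derivatives on $\Delta$ refer to its first $D$ coordinates. Fix a symmetric non-singular $P\in\mathbb R^{K,K}$ with positive entries and unit diagonals.

Let $(t_i,\pi_i)$, $1\le i\le n$, be independent draws from $F\otimes\mu$. Here $F$ is a fixed law on $[t_0,1]$, $t_0>0$, with mean $\bar t$, and $\mu$ is a fixed law on $\Delta$. Node $i$ has membership $\pi_i$ and degree parameter $\theta(i)=\theta_*t_i$. Write $X_i=t_i\pi_i$ and $d=n\theta_*^2\bar t$, so that $d$ plays the role of $\theta_{\max}\|\theta\|_1$ in [9]. Given these variables, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means
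$$\Omega_{ij}=\theta(i)\theta(j)\,\pi_i'P\pi_j=\frac{d}{n\bar t}\,X_i'PX_j. \tag{1.1}$$
Denote the law of $A$ by $\mathbb P_\mu$.

The non-mixing model is the Degree Corrected Block Model (DCBM) [12].

**Definition 1.1.** $\mathcal D_n(L)$ is the set of laws under which the edges are independent with probabilities $\Omega_{ij}=\tilde\theta(i)\tilde\theta(j)\tilde P(z_i,z_j)$. The labels $z_i\in\{1,\dots,L\}$, the numbers $\tilde\theta(i)>0$ and the symmetric non-negative matrix $\tilde P$ are arbitrary.

If $\nu$ is a law on $\Delta$ with atoms $x_1,\dots,x_L$, then $\mathbb P_\nu$ is a DCBM with independent random labels and $\tilde P(k,\ell)=x_k'Px_\ell$. It is thus a mixture of members of $\mathcal D_n(L)$.

### 1.2. The Fisher volume and an ideal problem

Let $B\in\mathbb R^{K,D}$ have columns $e_k-e_K$. For $x\in\Delta$, define
$$J(x)=\int\frac{Pyy'P}{x'Py}\,\mu(dy),\qquad I(x)=B'J(x)B,\qquad V=\int_\Delta\sqrt{\det I(x)}\,dx. \tag{1.2}$$
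To first order, $d\cdot I(x)$ is the information that the edges of a node with $t_i=1$ carry about its membership $x$.

The following heuristic motivates the answer. Locally, each membership is seen through Gaussian noise with covariance $(dI)^{-1}$. The noise damps the frequency $\omega$ by $\exp(-\omega'I^{-1}\omega/2d)$, and $n$ nodes detect effects of size $n^{-1/2}$. So an imitation must reproduce the frequencies with $\omega'I^{-1}\omega<d\log n$ and may ignore the rest. On this fine scale, $\mu$ looks like a multiple of Lebesgue measure.

Write $\hat\nu(\omega)=\int e^{\mathrm i\omega'x}\nu(dx)$, and similarly for functions. Let $\mathcal B$ be the set of Schwartz functions on $\mathbb R^D$ whose Fourier transform is supported in the open unit ball.

**Definition 1.2.** A positive measure $\sigma$ on $\mathbb R^D$ is *exact* if every $\varphi\in\mathcal B$ is $\sigma$-integrable and $\int\varphi\,d\sigma=\int\varphi\,dx$. Let $N(r)$ be the least number of support points that an exact measure can have in $(0,r)^D$. Set
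$$\kappa_D=\sup_{r>0}\frac{N(r)}{r^D},\qquad L_n^*=\kappa_D\,V\,(d\log n)^{D/2}. \tag{1.3}$$

### 1.3. A statistic that counts communities

Under a DCBM, any linear embedding of the rows of $\Omega$ places each community on a line through the origin. We estimate the Fourier transform of such an embedding and count the lines needed to explain it.

Fix $\eta\in(0,1/10)$. Choose finitely many disjoint closed cubes $W_b$ in the interior of $\Delta$, with centers $c_b$, such that
$$\sum_b\operatorname{vol}(W_b)\sqrt{\det I(c_b)}\ge(1-\eta)V,\qquad x'Py\le(1+\eta)\,c_b'Py\quad(x\in W_b,\ y\in\Delta). \tag{1.4}$$
Put $J_b=J(c_b)$, $R^2=(1-6\eta)d\log n$, and
$$h_b(y)=\frac{J_b^{-1}Py}{c_b'Py},\qquad \mathcal W_b=\{tx:t_0\le t\le1,\ x\in W_b\},\qquad \mathcal E_b(R)=\{\omega\in\mathbb R^K:\omega'J_b^{-1}\omega\le R^2\}.$$
By compactness, there is $\delta_0>0$ such that no line through the origin passes within $2\delta_0$ of two of the sets $\mathcal W_b$. Let $C_0=2\max_{k,\ell}P(k,\ell)/\bar t$. Input: $A$. Output: $\hat L$.

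- **Splitting step.** If some degree exceeds $C_0d$, output $\hat L=0$. Otherwise draw a uniformly random set $T$ of $\lfloor n^{1-\eta}\rfloor$ nodes, with complement $S$. Independently assign each edge between $T$ and $S$ to $A^{(1)}$ with probability $\eta$, and otherwise to $A^{(2)}$.
- **Embedding step.** Let $\hat\Xi$ hold the $K$ eigenvectors of $A_{S,S}$ whose eigenvalues are largest in magnitude. Let $H$ range over the $K\times K$ matrices with entries in $[-1,1]\cap(\log n)^{-1}\mathbb Z$. For $j\in S$, divide row $j$ of $\sqrt n\,\hat\Xi H$ by its sum, and let $y_j$ be the nearest point of $\Delta$ (any point if the sum is zero). Run the next two steps for each $H$.
- **Localization step.** For $i\in T$, compute
$$\tilde U_i=\frac1{\eta d}\sum_{j\in S}A^{(1)}_{ij}h_1(y_j),\qquad \tilde\Gamma_{ib}=\frac1{\eta d}\sum_{j\in S}A^{(1)}_{ij}h_b(y_j)h_b(y_j)'.$$
Let $T_b$ be the set of $i\in T$ with $\operatorname{dist}(\tilde U_i,\mathcal W_b)\le\delta_0$ and $\tilde\Gamma_{ib}\preceq(1+2\eta)J_b^{-1}$.
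- **Counting step.** Compute
$$\phi_b(\omega)=\frac1{|T|}\sum_{i\in T_b}\ \prod_{j\in S}\Big(1+\frac{\mathrm i\,\omega'h_b(y_j)}{(1-\eta)d}\Big)^{A^{(2)}_{ij}}. \tag{1.5}$$
Let $\hat L_b$ be the least number of lines through the origin that carry a finite positive measure $\nu$ with $|\hat\nu-\phi_b|\le n^{-\eta/4}$ on $\mathcal E_b(R)$. If there is no such measure, $\hat L_b=\infty$.

The output is $\hat L=\max_H\sum_b\hat L_b$.

### 1.4. Main results

We use three conditions.

- **(C1)** In the interior of $\Delta$, $\mu$ has a positive real-analytic density $f$. On the boundary, $\mu$ is arbitrary.
- **(C2)** There is $C_F$ such that $F([1-2s,1])\le C_F\,F([1-s,1])$ for all $s>0$.
- **(C3)** $d/\log n\to\infty$ and $\log d/\log n\to0$.

Condition (C1) covers every Dirichlet law, also when mixed with a positive fraction of pure nodes. Condition (C2) holds if $F$ has an atom at $1$, or a density bounded above and below near $1$. So it covers equal degree parameters, as well as the law of $\theta(i)$ simulated in [9].

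**Theorem 1.1.** *Assume (C1)–(C3), and fix $\epsilon\in(0,1)$.*

*(a) There are laws $\nu_n$ on $\Delta$, with at most $(1+\epsilon)L_n^*$ atoms for large $n$, such that $\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\nu_n})\to0$.*

*(b) If $\eta$ is small enough and $L\le(1-\epsilon)L_n^*$, then*
$$\sup_{\mathbb Q\in\mathcal D_n(L)}\mathbb Q(\hat L>L)\to0,\qquad \mathbb P_\mu(\hat L>L)\to1.$$

Hence, in testing $\mathcal D_n(L)$ against $\mathbb P_\mu$, the best achievable sum of the two error probabilities jumps from $0$ to $1$ as $L/L_n^*$ crosses $1$.

**Theorem 1.2.** *Let $\Lambda\subset\mathbb R^D$ be a lattice with minimal distance at least $1$. Let $g$ be an even, bounded, continuous and integrable function with $g(0)>0$, $\hat g\ge0$, and $g(\omega)\le0$ for $\|\omega\|\ge1$. Then*
$$\frac{\int g}{g(0)}\le(2\pi)^D\kappa_D\le\operatorname{covol}(\Lambda).$$
*In particular, $0<\kappa_D<\infty$ and*
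$$\kappa_1=\frac1{2\pi},\qquad\kappa_8=\frac1{16\,(2\pi)^8},\qquad\kappa_{24}=\frac1{(4\pi)^{24}}.$$

**Remark.** The functions $g$ are those of the Cohn–Elkies packing bound [3]. The computer-assisted preprint [14] announces a radial Schwartz function for which this bound matches the hexagonal lattice. Granting that result, $\kappa_2=\sqrt3/(8\pi^2)$. Nothing else here depends on it.

**Remark.** Let $K=2$ and $P(1,2)=p$, and let $Y=\pi_i(1)-\pi_i(2)$. The threshold is then
$$L_n^*=\frac{|1-p|\sqrt{d\log n}}{2\sqrt2\,\pi}\int_{-1}^1\Big(\mathbb E\,\frac{Y^2}{1+p+(1-p)uY}\Big)^{1/2}du.$$

**Remark.** The imitation can be made to satisfy the identifiability conditions of [9]. Adding a suitable multiple of the identity, of size at most $n^{-3}$, makes $\tilde P$ non-singular at a cost $o(1)$ in total variation. Rescaling the degree parameters then gives unit diagonals.

### 1.5. Summary

The closest result we know is that of Ma, Wu and Yang [13]. They find, up to constant factors, the number of components needed to approximate a one-dimensional Gaussian location mixture. For support $[-M,M]$ and accuracy $\varepsilon$, the order is $M\sqrt{\log(1/\varepsilon)}$ in the relevant range. Taking $M\asymp\sqrt d$ and $\varepsilon=n^{-1/2}$, as in the "statistical degree" of [15], predicts our order when $K=2$.

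Theorem 1.1 gives the exact constant in every dimension, and it handles two difficulties that are absent for mixtures. First, the rows of $A$ are dependent. Replacing nodes one at a time would require accuracy $n^{-1}$ per node rather than $n^{-1/2}$, which loses a factor $2^{D/2}$. Second, a competing DCBM need not come from points of the simplex, and each of its communities may spread along a whole line.

For networks, block approximations of graphons have been studied in squared error [7], which does not determine indistinguishability. The papers [10, 11] estimate the number of communities and test the fit of block models, but they do not locate the point where all tests fail.

Several of our tools are borrowed. Lemma 2.6 is local moment matching [20, 13], and the cutoffs in Section 2.2 are classical [8]. Bounding a complexity from below by the simplest fit to the data follows Donoho [6]. The link between cubature and dense dual lattices goes back to Sobolev [16]. Theorem 1.2 is a Euclidean form of the linear programming bound for designs [5, 19], and we claim no novelty for its method; see [2] for a related problem on point processes. The new result is Theorem 1.1.

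### 1.6. Content and notations

Section 2 proves the theorems from a sequence of lemmas, Section 3 is a discussion, and Section 4 proves the lemmas.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\partial_u$ for the derivative along $u$. The *spectrum* of a function is the support of its Fourier transform. The positive constants $c,C$ do not depend on $n$. They may depend on fixed tuning parameters unless we say otherwise.

## 2. Proof of Theorems 1.1–1.2

### 2.1. Exact measures and proof of Theorem 1.2

The class $\mathcal B$ contains a function $\varphi_+\ge0$ with $\varphi_+(0)>0$. Integrating its translates shows that exact measures give uniformly bounded mass to unit cubes. Hence, for all exact $\sigma$ and all $y$,
$$\int(1+\|x-y\|)^{-D-1}\sigma(dx)\le C. \tag{2.1}$$

**Lemma 2.1.** *$N(r)/r^D\to\kappa_D<\infty$. For every bounded Borel set $U$, some exact measure has at most $\kappa_D\operatorname{vol}(U)+1$ support points in $U$.*

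**Lemma 2.2.** *For each $\eta\in(0,1)$ there are a finite set $\mathcal V$ of unit vectors and a constant $C$ with the following property. For all exact $\sigma$, all $m\ge D+1$ and all $\Psi\in C_c^\infty(\mathbb R^D)$,*
$$\Big|\int\Psi\,d\sigma-\int\Psi\,dx\Big|\le Cm^{D+1}(1-\eta)^{-m}\sum_{v\in\mathcal V}\int|\partial_v^m\Psi|\,dx.$$

**Lemma 2.3.** *For each $r>0$ there are $\varepsilon_0>0$ and finitely many real functions $\varphi_j$ with the following properties. Each has spectrum in the unit ball and satisfies $|\varphi_j|+\|\nabla\varphi_j\|\le C(1+\|x\|)^{-D-1}$. Every finite positive measure $\nu$ with $\max_j|\int\varphi_j\,d\nu-\int\varphi_j\,dx|\le\varepsilon_0$ has at least $N(r)$ support points in $(0,r)^D$.*

Let $\lambda$ be the law of $X_i$. The next lemma says that free degree parameters save no communities.

**Lemma 2.4.** *Fix $b$ and let $R_n\to\infty$. Let $\lambda_n$ be measures with $\lambda|_{\mathcal W_b}\le\lambda_n\le\lambda$. Let $\nu_n$ be finite positive measures on $\mathbb R^K$ carried by $L_n$ lines through the origin. If $\sup_{\mathcal E_b(R_n)}|\hat\nu_n-\hat\lambda_n|=O(R_n^{-k})$ for every $k$, then*
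$$\liminf_{n\to\infty}L_n/R_n^D\ge\kappa_D\operatorname{vol}(W_b)\sqrt{\det I(c_b)}.$$

**Proof of Theorem 1.2.** The lattice $\{x:\omega'x\in2\pi\mathbb Z\text{ for all }\omega\in\Lambda\}$ has density $\operatorname{covol}(\Lambda)/(2\pi)^D$. Weight each of its points by the reciprocal of this density. By Poisson summation the resulting measure is exact, which gives the upper bound.

For the lower bound, fix $s\in(0,1)$ and a nonzero $\psi\ge0$ in $C_c^\infty((0,1)^D)$. Let $\sigma$ attain $N(r)$, and write $\nu=\psi(\cdot/r)\sigma=\sum_aw_a\delta_{x_a}$. As $r\to\infty$,
$$\hat\nu(\omega)=r^D\hat\psi(r\omega)+o(1)\quad\text{uniformly on }\|\omega\|\le s. \tag{2.2}$$
To see this, let $\Psi(x)=\psi(x/r)e^{\mathrm i\omega'x}$. Take a smooth $\beta$ supported in the open unit ball and equal to $1$ on the ball of radius $(1+s)/2$. The part of $\Psi$ with transform $\beta\hat\Psi$ lies in $\mathcal B$. The function $(1-\beta)\hat\Psi$ and its derivatives of order at most $D+1$ tend to $0$ in $L^1$. So the rest of $\Psi$ is $o(1)(1+\|x\|)^{-D-1}$, and (2.1) gives (2.2).

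Since $\hat g\ge0$, the Cauchy–Schwarz inequality gives
$$\int g(\omega/s)|\hat\nu(\omega)|^2d\omega=s^D\sum_{a,a'}w_aw_{a'}\,\hat g(s(x_a-x_{a'}))\ge\frac{s^D\hat g(0)\,\hat\nu(0)^2}{N(r)}.$$
The integrand on the left is non-positive for $\|\omega\|\ge s$. By (2.2) and Plancherel's identity, the left side is at most $r^D\big[(2\pi)^Dg(0)\int\psi^2+o(1)\big]$. Therefore
$$(2\pi)^D\kappa_D\ge s^D\,\frac{\int g}{g(0)}\cdot\frac{(\int\psi)^2}{\int\psi^2}.$$
Now let $s\to1$, and let $\psi$ approach the indicator of the cube.

The self-convolution of the indicator of a ball of radius $1/2$ is an admissible $g$. It shows that $\kappa_D>0$, and it matches $\Lambda=\mathbb Z$ when $D=1$. For $D=8$ and $D=24$, the papers [18] and [4] construct radial Schwartz functions with $g(0)=\int g=1$ and $\hat g\ge0$, which are non-positive beyond radius $\sqrt2$ and $2$, respectively. The $E_8$ and Leech lattices have covolume $1$ and exactly these minimal distances. After rescaling, both bounds equal $2^{-4}$ and $2^{-24}$, respectively. ∎

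### 2.2. The imitation and proof of Theorem 1.1(a)

Let $w_j(x)\in(0,1)$ be finitely many affine functions, and let $p(a|x)=\prod_jw_j(x)^{a_j}(1-w_j(x))^{1-a_j}$ for binary vectors $a$.

**Lemma 2.5.** *Let $\mathcal I(x,u)=\sum_j(\partial_uw_j)^2/[w_j(1-w_j)]$. For all $k\ge0$,*
$$\sum_a\frac{[\partial_u^kp(a|x)]^2}{p(a|x)}\le k!\,\mathcal I(x,u)^k.$$

**Lemma 2.6.** *Fix $\delta>0$. Let $\mu_0+\mu_1$ be a law on $\Delta$, possibly depending on $n$, where $\mu_0,\mu_1\ge0$ and $\mu_0$ is supported within $\delta$ of the boundary. For large $n$ there is a positive measure $\nu_0$ on $\Delta$, with the mass of $\mu_0$ and at most $C\delta(d\log n)^{D/2}$ atoms, such that $\mathrm{TV}(\mathbb P_{\mu_0+\mu_1},\mathbb P_{\nu_0+\mu_1})\le1/n$. The constant $C$ does not depend on $\delta$.*

We now prove part (a). Fix $\eta\in(0,1/2)$ and let $m=\lceil\log n\rceil$.

*Step 1: cutoffs.* Take a grid of cubes $W$ of side $\delta\le\eta$, with centers $c_W$. Let $W^+$ be the concentric closed cube of side $(1+\eta)\delta$, and keep only those $W$ for which $W^+$ lies in the interior of $\Delta$. Write $I_W=I(c_W)$. Choose $\delta$ so small that
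$$\sum_W\operatorname{vol}(W)\sqrt{\det I_W}\le(1+\eta)V,\qquad c_W'Py\le(1+\eta)x'Py\quad(x\in W^+,\ y\in\Delta). \tag{2.3}$$

Let $\beta$ be a smooth probability density supported in the centered cube of side $\eta\delta/m$, with $\int\|\nabla\beta\|\le Cm$. Put $\chi_W=1_W*\beta^{*m}$. Then $\chi_W$ is supported in $W^+$ and $\sum_W\chi_W\le1$, with equality at points of $\Delta$ farther than $2\sqrt D\delta$ from the boundary.

Placing one derivative on each of $k$ convolution factors gives $|\partial_u^k\chi_W|\le(Cm)^k$ for $k\le m$ and bounded $u$. Analyticity gives $|\partial_u^kf|\le C^{k+1}k!$ on $W^+$. So $f_W=\chi_Wf$ satisfies
$$|\partial_u^kf_W|\le C(Cm)^k,\qquad0\le k\le m. \tag{2.4}$$
Let $\mu_0=\mu-\sum_Wf_W\,dx$. This is a positive measure supported near the boundary.

*Step 2: atoms.* Let $R_+=(1+\eta)^3(1-\eta)^{-1}\sqrt{dm}$. Apply Lemmas 2.1–2.2 in the coordinates $R_+I_W^{1/2}x$. We obtain a positive measure $\sigma_W$ with at most
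$$\kappa_DR_+^D\sqrt{\det I_W}\operatorname{vol}(W^+)+1 \tag{2.5}$$
support points in $W^+$, such that for smooth $\Psi$ supported in $W^+$,
$$\Big|\int\Psi\,d\sigma_W-\int\Psi\,dx\Big|\le\frac{Cm^{D+1}}{[(1-\eta)R_+]^m}\sum_{u\in I_W^{-1/2}\mathcal V}\int|\partial_u^m\Psi|\,dx. \tag{2.6}$$
Each direction $u$ here satisfies $u'I_Wu=1$.

Let $\tilde\nu=Z^{-1}(\mu_0+\sum_Wf_W\sigma_W)$, where $Z$ is the total mass. If $q$ is a fixed function analytic near $\Delta$, then $qf_W$ also satisfies (2.4). Since $m=o(R_+)$, (2.6) gives
$$Z=1+O(n^{-2}),\qquad\int q\,d\tilde\nu\to\int q\,d\mu. \tag{2.7}$$

*Step 3: making rows independent.* Let $G$ be an Erdős–Rényi graph with edge probability $\rho=d\log n/n$, independent of all node variables. We may generate $A$ by keeping each edge $ij$ of $G$ with probability $\Omega_{ij}/\rho=O(1/\log n)$. With probability tending to one, all degrees of $G$ are $(1+o(1))n\rho$. Condition on such a $G$, and color it properly with at most $2n\rho=n^{o(1)}$ colors.

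Change the law of the memberships from $\mu$ to $\tilde\nu$, one color class at a time. At each stage, condition on all $t_j$ and on the memberships outside the current class. No edge of $G$ lies inside the class. So the rows of $A$ indexed by the class are independent of one another and of all other edges.

Given $\pi_i=x$, row $i$ has the law $p(\cdot|x)$, where $w_j=\Omega_{ij}/\rho$ and $j$ runs over the $G$-neighbors of $i$. For $x\in W^+$, (2.3) and $t_i\le1$ give
$$\mathcal I(x,u)\le(1+\eta+o(1))\,\frac d{n\rho\,\bar t}\sum_{j\sim_Gi}t_j\frac{(u'B'P\pi_j)^2}{c_W'P\pi_j}.$$
The summands are independent and bounded. For $u$ as in (2.6), their means are $\bar t+o(1)$ by (2.7). By Hoeffding's inequality, outside an event of probability at most $1/n$,
$$\mathcal I(x,u)\le(1+\eta)^2d \tag{2.8}$$
for all $i$ in the class, all $W$, all $x\in W^+$ and all such $u$.

*Step 4: one row.* Assume (2.8). Let $p_\mu=\int p(\cdot|x)\mu(dx)$, define $p_{\tilde\nu}$ similarly, and put
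$$r_W(a)=\int f_W(x)\,p(a|x)\,(\sigma_W(dx)-dx).$$
Then $Zp_{\tilde\nu}-p_\mu=\sum_Wr_W$. Use Leibniz's rule, (2.4), Lemma 2.5 and the bound $k!\le em(m/e)^k$ for $k\le m$. For large $n$ they give
$$\Big(\sum_a\frac{[\partial_u^m(f_Wp)]^2}p\Big)^{1/2}\le Cm\big(Cm+\sqrt{m\mathcal I/e}\big)^m\le Cm\big[(1+\eta)^2\sqrt{dm/e}\,\big]^m,$$
where the last step uses $m=o(d)$.

Since $f$ is bounded below on $W^+$, we have $p_\mu(a)\ge c\int_{W^+}p(a|x)\,dx$. By Cauchy–Schwarz,
$$\frac{\big(\int|\partial_u^m(f_Wp)|\,dx\big)^2}{p_\mu(a)}\le C\int_{W^+}\frac{[\partial_u^m(f_Wp)]^2}p\,dx.$$
Combining the last two displays with (2.6),
$$\sum_a\frac{r_W(a)^2}{p_\mu(a)}\le Cm^{2D+4}e^{-m}(1+\eta)^{-2m}.$$
The number of cubes is fixed and $Z=1+O(n^{-2})$. Hence $\chi^2(p_{\tilde\nu},p_\mu)\le n^{-1-c}$ for some $c>0$.

*Step 5: conclusion.* By independence, the $\chi^2$-divergence for a whole class is at most $(1+n^{-1-c})^n-1\le2n^{-c}$. Each class therefore costs at most $n^{-c/2}+n^{-1}$ in total variation. There are $n^{o(1)}$ classes, so $\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\tilde\nu})\to0$.

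Finally, discretize the part $\mu_0/Z$ of $\tilde\nu$ by Lemma 2.6. By (2.3) and (2.5), the resulting law has at most $(1+C\eta+o(1))L_n^*$ atoms, with $C$ independent of $\eta$. Take $\eta$ small. ∎

### 2.3. Analysis of $\hat L$ and proof of Theorem 1.1(b)

**Lemma 2.7.** *Under $\mathbb P_\mu$, $\min_Hn^{-1}\sum_{j\in S}\|y_j-\pi_j\|\to0$ in probability.*

**Lemma 2.8.** *Consider either $\mathbb P_\mu$, or a member of $\mathcal D_n(L)$ with $L\le L_n^*$ and all expected degrees at most $2C_0d$. Replace the entries $A_{ij}$, $i\in T$, $j\in S$, by Poisson variables with means $\Omega_{ij}$, independent given $\Omega$. This changes the joint law of $(\Omega,T,A)$ by at most $n^{-\eta+o(1)}$ in total variation, uniformly.*

For $i\in T$, define
$$U_{ib}=\frac1d\sum_{j\in S}\Omega_{ij}h_b(y_j),\qquad\Gamma_{ib}=\frac1d\sum_{j\in S}\Omega_{ij}h_b(y_j)h_b(y_j)'.$$

**Lemma 2.9.** *In the Poisson model, condition on $\Omega$, $T$ and $A_{S,S}$, and fix $H$. Suppose all expected degrees are at most $2C_0d$. With probability $1-O(n^{-\eta/3})$, the following hold for all $b$ and all $i\in T$:*
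$$\|\tilde U_i-U_{i1}\|+\|\tilde\Gamma_{ib}-\Gamma_{ib}\|\le C\sqrt{\log n/d}, \tag{2.9}$$
$$\sup_{\omega\in\mathcal E_b(R)}\Big|\phi_b(\omega)-\frac1{|T|}\sum_{i\in T_b}e^{\mathrm i\omega'U_{ib}}\Big|\le n^{-\eta/4}. \tag{2.10}$$

*Level.* Let $\mathbb Q\in\mathcal D_n(L)$. If some expected degree exceeds $2C_0d$, then $\hat L=0$ with probability at least $1-e^{-cd}$. Otherwise Lemmas 2.8–2.9 apply. There are $O((\log n)^{K^2})$ matrices $H$, so we may assume (2.9)–(2.10) for all of them.

The vector $U_{ib}$ is $\tilde\theta(i)$ times a vector that depends only on $z_i$ and $b$. By (2.10), $\hat L_b$ is at most the number of communities that meet $T_b$. By (2.9), $i\in T_b$ implies $\operatorname{dist}(U_{i1},\mathcal W_b)\le2\delta_0$. By the choice of $\delta_0$, no community meets two of the sets $T_b$. Hence $\hat L\le L$.

*Power.* Under $\mathbb P_\mu$ all expected degrees are at most $C_0d/2$, so the degree check is passed with probability tending to one. Pass to the Poisson model. Condition on $T$, $A_{S,S}$ and $(X_j)_{j\in S}$, and take the minimizing $H$ of Lemma 2.7. By (1.1),
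$$U_{ib}=M_bX_i,\qquad M_b=\frac1{n\bar t}\sum_{j\in S}t_jh_b(y_j)\pi_j'P.$$
The function $h_b$ is Lipschitz on $\Delta$, and $\int h_b(y)y'P\,\mu(dy)=\mathrm{Id}$. By Lemma 2.7 and the law of large numbers, we may assume that $M_b=\mathrm{Id}+o(1)$ and that, uniformly in $i$,
$$\Gamma_{ib}=\int h_b(y)h_b(y)'\,(X_i'Py)\,\mu(dy)+o(1).$$
If $\pi_i\in W_b$, this integral is $\preceq(1+\eta)J_b^{-1}$ by (1.4). So under (2.9), $T_b$ equals the set $T_b^+=T_b\cup\{i\in T:\pi_i\in W_b\}$.

The pairs $(X_i,1\{i\in T_b^+\})$, $i\in T$, are conditionally independent and identically distributed. Let $\lambda_b(\cdot)$ be the conditional probability that $X_i\in\cdot$ and $i\in T_b^+$. Then $\lambda|_{\mathcal W_b}\le\lambda_b\le\lambda$.

For complex $\omega$ with bounded imaginary part, the average $|T|^{-1}\sum_{i\in T_b^+}e^{\mathrm i\omega'M_bX_i}$ has mean $\hat\lambda_b(M_b'\omega)$ and variance at most $C/|T|$. By inequality (4.1) below, with probability tending to one it is within $n^{-\eta/4}$ of its mean throughout $\mathcal E_b(R)$.

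With (2.10), this shows that every measure $\nu$ allowed in the counting step satisfies
$$|\hat\nu(\omega)-\hat\lambda_b(M_b'\omega)|\le3n^{-\eta/4},\qquad\omega\in\mathcal E_b(R).$$
The image of $\nu$ under $M_b^{-1}$ is carried by equally many lines. Its transform is within $3n^{-\eta/4}$ of $\hat\lambda_b$ on $M_b'\mathcal E_b(R)\supset\mathcal E_b((1-\eta)R)$. By (C3), this error is $O(R^{-k})$ for every $k$.

Lemma 2.4 applies along any sequence of outcomes in the events above. Together with (1.4), it gives
$$\hat L\ge(1-o(1))(1-\eta)^{D+1}(1-6\eta)^{D/2}L_n^*$$
with probability tending to one. For small $\eta$ this exceeds $(1-\epsilon)L_n^*$. ∎

## 3. Discussion

Theorem 1.1 puts a number on the parsimony argument of [9]. It also shows that the presence of mixed nodes cannot be established from one such network if the competing model may use more than $(1+\epsilon)L_n^*$ communities.

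The imitation places its communities with density approximately proportional to $\sqrt{\det I(x)}$, which is Jeffreys' prior. The local value of $f$ affects only their sizes. A sparsely populated part of the simplex thus needs as many communities as a crowded part with the same Fisher volume.

Several cases remain open. We do not treat $d=O(\log n)$ or $d=n^\alpha$ with fixed $\alpha>0$. In the latter range, both the coloring and the Poisson approximation cost a power of $n$. Analyticity is used only in part (a), and (C2) only in part (b); we do not know the constant without them. For general $D$, Theorem 1.2 only brackets $\kappa_D$. Finally, the test is tuned to the given DCMM, and we make no claim about its computational cost or its accuracy at small $n$.

## 4. Appendix

### 4.1. Proof of Lemma 2.1

Translates of exact measures are exact, so $N(r')\ge\lfloor r'/r\rfloor^DN(r)$. Hence $N(r)/r^D$ converges to its supremum. This is finite because $2\pi\mathbb Z^D$, with weights $(2\pi)^D$, is exact.

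Let $\sigma$ attain $N(r)$. The set of $v$ with $U+v\subset(0,r)^D$ has volume at least $(r-\operatorname{diam}U)^D$. The integral over this set of the number of support points in $U+v$ is at most $N(r)\operatorname{vol}(U)$. So for large $r$, some translate of $\sigma$ has the required property. ∎

### 4.2. Proof of Lemma 2.2

Choose a smooth partition of unity $1=\beta_0+\sum_{v\in\mathcal V}\beta_v$ with bounded derivatives. Here $\beta_0$ is supported in the open unit ball, and $\beta_v$ is supported in $\{\omega:v'\omega\ge(1-\eta)\max(1,\|\omega\|)\}$. To obtain one, take $\beta_0=1$ on the ball of radius $1-\eta/2$, and multiply $1-\beta_0$ by a fine angular partition.

Define $k_0$ and $k_v$ by $\hat k_0=\beta_0$ and $\hat k_v=\beta_v/(-\mathrm iv'\omega)^m$. Then
$$\Psi=\Psi*k_0+\sum_v(\partial_v^m\Psi)*k_v,\qquad\Psi*k_0\in\mathcal B.$$
The derivatives of $\hat k_v$ of order at most $D+1$ are bounded by $Cm^{D+1}(1-\eta)^{-m}\max(1,\|\omega\|)^{-m}$. Since $m\ge D+1$, it follows that
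$$|k_v(x)|\le Cm^{D+1}(1-\eta)^{-m}(1+\|x\|)^{-D-1}.$$
The term $\Psi*k_0$ is integrated exactly. For the other terms, apply (2.1) to $\sigma$ and to Lebesgue measure. ∎

### 4.3. Proof of Lemma 2.3

Let $\varphi_0=\varphi_+*(1+\|\cdot\|)^{-D-1}$. It has the required spectrum and decay, and it is at least $c(1+\|x\|)^{-D-1}$. The ratios $\varphi/\varphi_0$, for real $\varphi\in\mathcal B$, lie in the separable space $C_0(\mathbb R^D)$. Choose real $\varphi_1,\varphi_2,\ldots\in\mathcal B$ whose ratios are dense among them.

Suppose the lemma fails. Then for each $q$ there is a measure $\nu_q$ that integrates $\varphi_0,\dots,\varphi_q$ with error at most $1/q$ and has fewer than $N(r)$ support points in the cube. The measures $\varphi_0\nu_q$ have bounded mass, so a subsequence converges vaguely to a finite measure $\varphi_0\sigma$.

The measure $\sigma$ integrates every $\varphi_j$, $j\ge1$, correctly. By density it is exact, so it has at least $N(r)$ support points in the open cube. Small disjoint balls around $N(r)$ of these points have positive $\nu_q$-mass for large $q$ in the subsequence. This is a contradiction. ∎

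### 4.4. Proof of Lemma 2.4

Write $R=R_n$. Apply the map $J_b^{1/2}$, which turns the frequency set into the ball of radius $R$. Choose orthonormal affine coordinates $(z,s)\in\mathbb R^D\times\mathbb R$ in which the simplex lies in $\{s=0\}$ and the old origin is $(0,s_0)$, with $s_0>0$. The point $tx$ then has $s=s_0(1-t)$.

The cube $W_b$ becomes a set $W\subset\mathbb R^D$ of volume $|W|=\operatorname{vol}(W_b)\sqrt{\det I(c_b)}$. We still write $f$ for the density of $\mu$. Fix $r>0$ and $\gamma,\tau\in(0,1)$. In this proof, $c$ and $C$ do not depend on $\tau$.

*A weight that isolates the largest degree parameters.* Let $\operatorname{sinc}u=(\sin u)/u$, and take an integer $k$ with $2^k\ge8C_F$. Put
$$\psi(u)=\operatorname{sinc}^{2k}\!\big(\sqrt{u/\tau}\big)\prod_{j\ge1}\operatorname{sinc}^2(\alpha j^{-4/3}u),\qquad\text{where }\ 2\alpha\sum_jj^{-4/3}=\gamma.$$
The infinite product is entire of exponential type at most $\gamma$, and it is $O(e^{-c|u|^{3/4}})$ on the real line. The first factor is entire and bounded in modulus by $e^{2k|u/\tau|^{1/2}}$. So $\psi$ is non-negative and rapidly decreasing on $\mathbb R$. By the Paley–Wiener theorem, $\psi(u)$ and $u^2\psi(u)$ have spectrum in $[-\gamma,\gamma]$.

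We have $\psi\ge c$ on $[0,\tau]$, and $\psi(u)\le\min(1,(\tau/u)^k)$ for $u>0$. Let $\ell=\lambda(s\le\tau/R)$. By (C2), $\lambda(s\le2^j\tau/R)\le C_F^j\ell$, and $\ell\ge R^{-C}$ for large $R$. Since $s\ge0$ on the support of $\lambda$, summing over dyadic ranges of $s$ gives
$$Z:=\int\psi(Rs)\,d\lambda\ge c\ell,\qquad\int(Rs)^2\psi(Rs)\,d\lambda\le C\tau^2\ell\le C\tau^2Z.$$

*Comparing the weighted measures.* Put $\nu^*=\psi(Rs)\nu_n/Z$ and $\lambda^*=\psi(Rs)\lambda_n/Z$. Let $R_1=(1-\gamma)R$. For the functions of Lemma 2.3, put $\varphi_{j,x}(z)=R_1^D\varphi_j(R_1(z-x))$.

Multiply any of the functions $1$, $(Rs)^2$ or $\varphi_{j,x}(z)$ by $\psi(Rs)/Z$. The result is the Fourier transform of a complex measure on the ball of radius $R$, with total variation at most $R^C$ for large $R$. By hypothesis, the integrals of these three functions under $\nu^*$ and $\lambda^*$ therefore differ by $o(1)$, uniformly in $x$. In particular, both measures have mass at most $1+o(1)$. By Cauchy–Schwarz, both integrate $R|s|$ to at most $C\tau+o(1)$.

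*Collapsing lines to points.* Let $\mathcal K=\{|s|\le s_0/2,\ \|z\|\le1+\max_{x\in W}\|x\|\}$. Let $q(z,s)=z/(1-s/s_0)$ be the projection onto $\{s=0\}$ from the old origin. Let $\nu^\circ$ and $\lambda^\circ$ be the images under $q$ of $\nu^*|_{\mathcal K}$ and $\lambda^*|_{\mathcal K}$. Then $\nu^\circ$ is supported on at most $L_n$ points. For every $(z,s)$,
$$\int_W\big|\varphi_{j,x}(z)-1_{\mathcal K}(z,s)\,\varphi_{j,x}(q(z,s))\big|\,dx\le C(R|s|+R^{-1}).$$
On $\mathcal K$, this follows from $\|q-z\|\le C|s|$ and $\nabla\varphi_j\in L^1$. If $|s|>s_0/2$, the left side is bounded by a constant. In the remaining case $\|z-x\|\ge1$, and we use the decay of $\varphi_j$. Integrating against $\nu^*$ and $\lambda^*$, we get
$$\int_W\Big|\int\varphi_{j,x}\,d\nu^\circ-\int\varphi_{j,x}\,d\lambda^\circ\Big|\,dx\le C\tau+o(1).$$

The measure $\lambda^\circ$ has mass at most one. Since $\lambda_n=\lambda$ on $\mathcal W_b$ and $t_i$ is independent of $\pi_i$, its restriction to $W$ is $(1-o(1))f\,dx$. Hence $\int\varphi_{j,x}\,d\lambda^\circ\to f(x)\int\varphi_j$ at each interior point $x$ of $W$. By Markov's inequality, on a subset of $W$ of volume at least $|W|-C\tau-o(1)$,
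$$\max_j\Big|f(x)^{-1}\int\varphi_{j,x}\,d\nu^\circ-\int\varphi_j\Big|\le\varepsilon_0.$$
For each such $x$, Lemma 2.3 shows that $\nu^\circ$ has at least $N(r)$ atoms in $x+(0,r/R_1)^D$. Integrating over $x$ gives
$$L_n(r/R_1)^D\ge N(r)\,(|W|-C\tau-o(1)).$$
Let $n\to\infty$, $\tau\to0$, $\gamma\to0$ and $r\to\infty$, in that order. ∎

### 4.5. Proof of Lemmas 2.5–2.6

We have $p(a|x+su)/p(a|x)=\prod_j(1+s\zeta_j)$, where $\zeta_j=(a_j-w_j)\partial_uw_j/[w_j(1-w_j)]$. Under $p(\cdot|x)$, the $\zeta_j$ are independent and centered, with total variance $\mathcal I$. Thus $\partial_u^kp/p$ is $k!$ times the sum of all products of $k$ distinct $\zeta_j$. These products are orthogonal, so the second moment is at most $(k!)^2\mathcal I^k/k!$. This proves Lemma 2.5.

For Lemma 2.6, let $h=\sqrt{\log n/d}$ and $k_0=\lceil C_1\log n\rceil$. Split $\mu_0$ among at most $C\delta h^{-D}$ cubes of side $h$. By Carathéodory's theorem, each piece can be replaced by a positive measure with the same moments of degree at most $k_0$ and at most $(k_0+1)^D$ atoms, all in $\Delta$ and in the same closed cube. The sum $\nu_0$ of these measures has the stated number of atoms.

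Change the law of one $\pi_i$ at a time, conditioning on all the other node variables. Only row $i$ is affected, and its law given $\pi_i=x$ is $p(\cdot|x)$ with $w_j=\Omega_{ij}$. For $x,x_0\in\Delta$ in a common cube, $\mathcal I(x_0,x-x_0)\le Cdh^2=C\log n$. The Taylor polynomial of $p$ at $x_0$ of degree $k_0$ is integrated equally by the old and new pieces. By Lemma 2.5, the remainder has $\ell^1$-norm at most
$$\sum_{k>k_0}\big[(C\log n)^k/k!\big]^{1/2}\le n^{-2}$$
when $C_1$ is large. Sum over the pieces, weighted by their masses, and then over $i$. ∎

### 4.6. Proof of Lemma 2.7

Restrict all matrices to $S$. Let $X$ have rows $X_j'$, so that $\Omega=(d/n\bar t)XPX'$. The matrix Bernstein inequality [17] gives $\|A-\Omega\|\le C\sqrt{d\log n}=o(d)$ with probability tending to one, as in [9, (6.34)]. Since $\Omega$ has rank at most $K$, Weyl's inequality gives $\|(\mathrm{Id}-\hat\Xi\hat\Xi')\Omega\|\le2\|A-\Omega\|$.

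By (C1), $X'X/n$ converges to a positive definite matrix. Also $X=(n\bar t/d)\,\Omega X(X'X)^{-1}P^{-1}$. It follows that $\|X-\hat\Xi\hat\Xi'X\|=o(\sqrt n)$. The entries of $\hat\Xi'X/\sqrt n$ lie in $[-1,1]$, so some $H$ on the grid satisfies $\|X-\sqrt n\,\hat\Xi H\|=o(\sqrt n)$.

The coordinates of $X_j$ sum to $t_j\ge t_0$. So $\|y_j-\pi_j\|$ is at most a constant times the error in row $j$, and Cauchy–Schwarz finishes the proof. ∎

### 4.7. Proof of Lemma 2.8

The Bernoulli and Poisson laws with mean $p$ are within $p^2$ in total variation. Averaging over $T$, the total cost is at most $n^{-\eta}\,\mathbb E\sum_{i\ne j}\Omega_{ij}^2$. Under $\mathbb P_\mu$, the sum is at most $Cd^2$.

Under a DCBM, fix a community, and let $i_*$ maximize $\tilde\theta$ in it. Consider the terms with $i$ in this community. Those with $i=i_*$ or $j=i_*$ add up to at most $4C_0d$. For the others $\Omega_{ij}\le\Omega_{i_*j}$, so they add up to at most
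$$\sum_{j\ne i_*}\Omega_{i_*j}\sum_{i\ne j}\Omega_{ij}\le(2C_0d)^2.$$
The whole sum is therefore at most $CLd^2=n^{o(1)}$. ∎

### 4.8. Proof of Lemma 2.9

By Poisson thinning, $A^{(1)}_{ij}$ and $A^{(2)}_{ij}$ are independent Poisson variables with means $\eta\Omega_{ij}$ and $(1-\eta)\Omega_{ij}$. The functions $h_b$ are bounded and $d\gg\log n$. So Bernstein's inequality gives (2.9) with probability $1-O(1/n)$. Condition on an $A^{(1)}$ for which (2.9) holds. Then $\Gamma_{ib}\preceq(1+3\eta)J_b^{-1}$ for all $i\in T_b$.

Let $Y_i(\omega)$ be the product in (1.5). These variables are independent. For $\omega\in\mathbb C^K$, the Poisson generating function gives
$$\mathbb EY_i(\omega)=e^{\mathrm i\omega'U_{ib}},\qquad\mathbb E|Y_i(\omega)|^2=\exp\Big(-2(\operatorname{Im}\omega)'U_{ib}+\frac{\bar\omega'\Gamma_{ib}\,\omega}{(1-\eta)d}\Big).$$
Let $\mathcal O\subset\mathbb C^K$ be the union of the unit polydiscs centered on $\mathcal E_b(R)$. On $\mathcal O$, the exponent is at most
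$$C+\frac{(1+3\eta)(R+C)^2}{(1-\eta)d}\le(1-2\eta)\log n$$
for large $n$. Thus $\xi=\phi_b-\mathbb E\phi_b$ satisfies $\mathbb E|\xi(\omega)|^2\le n^{1-2\eta}/|T|\le Cn^{-\eta}$ on $\mathcal O$.

The set $\mathcal O$ has volume at most $CR^K$. For any random entire function $\xi$, the mean value inequality on polydiscs gives
$$\mathbb E\sup_{\mathcal E_b(R)}|\xi|^2\le CR^K\sup_{\mathcal O}\mathbb E|\xi|^2. \tag{4.1}$$
Since $R=n^{o(1)}$, Markov's inequality shows that (2.10) fails with probability at most $n^{-\eta/2+o(1)}$. ∎
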